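# Inertial Best-Response Dynamics Find Pure Equilibria in Almost All Large Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fictitious play (FP) with inertia and fading memory is known to converge to a pure Nash equilibrium (NE) in weakly acyclic games, also when it is run over a network. This paper shows that weak acyclicity is almost never needed. Take any $n$-player game with $k$ actions per player and bounded payoffs, add small Gaussian noise, and condition on the existence of a pure NE. With probability tending to one as $k\to\infty$, the algorithm reaches a pure NE from every initial profile in expected time at most $k^{n-1+o(1)}$. The exponent does not depend on the network, the inertia or the fading rate, and no uncoupled dynamics has a smaller one. The same holds for joint strategy FP. With two players, the result fails if the memory is removed.

## I. Introduction

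This paper asks in which games a group of agents, each best responding to an estimate of the others' play, will find a pure NE, and how long this takes.

Swenson, Eksin, Kar and Ribeiro [1] showed that FP with inertia and fading memory finds a pure NE even when the estimates are formed by consensus over a sparse network. Following Young [2], they assume that the game is *weakly acyclic*: from every profile, some sequence of unilateral best responses leads to a pure NE. Their proof gives a time bound exponential in the number of action profiles. They study the effect of the network on convergence time by simulation.

The hypothesis is restrictive. For example, take two players with $k$ actions each and independent Gaussian payoffs. A best-response path closes into a cycle after about $\sqrt k$ steps and rarely meets an equilibrium. Among such games that have a pure NE, the weakly acyclic fraction tends to zero [4], [5].

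We show that the algorithm of [1] nevertheless solves almost all of these games. After an opponent switches, a fading-memory estimate is a mixture of the old and new actions. In a large game, the best response to this mixture is typically a best response to neither action. Inertia randomizes the timing of the switches, and different timings produce different mixtures. The process therefore explores the game, although no player ever experiments.

The contributions are as follows. (1) In a Gaussian perturbation of an arbitrary game, we prove that inertial best-response dynamics with fading memory reach a pure NE, if there is one, within $k^{n-1+o(1)}$ expected rounds from every start. (2) We apply this to the distributed FP algorithm of [1] and to the joint strategy FP (JSFP) of [3], without modifying either. (3) We prove a matching lower bound for all uncoupled dynamics, and show that the noise level cannot be lowered to a small multiple of $1/\sqrt{\log k}$.

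The closest earlier work is by Johnston, Savery, Scott and Tarbush [6], [7]. They prove that, as $n\to\infty$, almost every generic game with a pure NE is *connected*, meaning that best-response paths lead from every non-equilibrium profile to every pure NE. For fixed $n\ge3$ and $k\to\infty$, their convergence guarantee omits a small positive fraction of games. It does not apply to $n=2$, and they do not bound convergence time. The work [4] proves convergence of *better*-response dynamics in random two-player games, [8] relates best-response cycles to non-convergence of learning by simulation, and [9] shows that mixed beliefs rationalize far more actions in random games than pure beliefs do. Dynamics that search randomly over all actions find a pure NE in every game that has one [10]. The work [11] extends [1] to random networks, still in weakly acyclic games. Our perturbation model is that of smoothed analysis [12]. The upper bound uses Suen's inequality [13]. The lower bound uses the link between learning and communication [14] and the cut-and-paste argument of [15]. Its exponent also appears in set disjointness under product distributions [16].

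Section II fixes notation, and Section III proves the general convergence theorem. Sections IV and V treat distributed FP and JSFP. Section VI gives the lower bounds, and Section VII concludes. Two technical lemmas are proved in the appendix.

## II. Preliminaries

A game $\Gamma$ has players $\mathcal N=\{1,\dots,n\}$, where $n\ge2$, disjoint action sets $\mathcal A_i$ of size $k$, and utilities $u_i$ on $\mathcal A=\prod_i\mathcal A_i$. The *line* $(i,a_{-i})$ consists of the $k$ entries $u_i(\cdot,a_{-i})$. The *row* of an action $c\in\mathcal A_i$ consists of the entries $u_i(c,\cdot)$.

For a vector $x$ indexed by $\mathcal A_{-i}$, put $u_i(c,x)=\sum x(a_{-i})u_i(c,a_{-i})$. An action is *$\varepsilon$-best* against $x$ if its payoff is within $\varepsilon$ of the largest. The *margin* of $x$ is the gap between the two largest payoffs. We write $e(\cdot)$ for a point mass and $\|\cdot\|$ for the Euclidean norm.

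**Assumption 1.** The payoffs are $u_i(a)=\bar u_i(a)+\nu_k\,g_i(a)$. The base payoffs $\bar u_i(a)\in[-1,1]$ are arbitrary, the $g_i(a)$ are independent standard normal variables, and $\nu_k\sqrt{\log k}\to\infty$.

The noise is drawn once, before play begins, and equilibria are those of the perturbed game. They need not be near equilibria of the base game. Any fixed noise level is allowed. When $\bar u=0$, the game is, up to scale, uniformly distributed on the sphere of all games.

Asymptotic statements are for $k\to\infty$, with $n$ and the algorithm's parameters fixed, and are uniform in $\bar u$. *With high probability* (w.h.p.) means with probability $1-k^{-\Omega(1)}$. A probability is *negligible* if it is smaller than every power of $k$.

In the proofs we rescale so that $u=\bar u+g$ and $|\bar u|\le U=o(\sqrt{\log k})$. Put
$$z=\sqrt{2\log k},\qquad \xi=\sqrt{z(U+1)},\qquad \theta=z-\xi .$$
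Then $U+1=o(\xi)$ and $\xi=o(z)$. Call a value *high* if it exceeds $\theta$. For jointly Gaussian standard normal $X,Y$ with correlation $r\ge0$, and for $y\in[\theta,z+\xi]$,
$$\mathbb P(X>y)=k^{-1+o(1)},\qquad \mathbb P(X>\theta,\,Y>\theta)\le e^{-\theta^2/(1+r)}=k^{-2/(1+r)+o(1)}.\tag{1}$$
The second bound is the tail bound for $X+Y$. The normal density is at most $k^{-1+o(1)}$ above $\theta$. The maximum of between $k/2$ and $k$ independent standard normal variables exceeds $z-1$ except with negligible probability, and is below $z+1$ with probability $1-o(1)$.

## III. Best-Response Dynamics

Let $a_t$ be the profile played in round $t$. After that round, player $i$ holds an estimate $\hat x^i_t\in\mathbb R^{\mathcal A_{-i}}$, which is a function of $a_1,\dots,a_t$.

**Algorithm 2.** Fix $\rho\in(0,1)$ and an initial profile $a_1$. In round $t+1$, each player independently *revises* with probability $1-\rho$. A revising player $i$ chooses a maximizer of $u_i(\cdot,\hat x^i_t)$, with ties broken arbitrarily. The other players repeat their actions.

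### A. General Assumptions

Put $a_t=a_1$ for $t\le0$. Given probability distributions $h_{ij}$ on $\{0,1,\dots\}$, define the *belief* of player $i$ by one of the formulas
$$x^i_t=\bigotimes_{j\ne i}\ \sum_{s\ge0}h_{ij}(s)\,e(a_{j,t-s})\qquad\text{or}\qquad x^i_t=\sum_{s\ge0}h_i(s)\,e(a_{-i,t-s}).\tag{2}$$
In the second case we set $h_{ij}=h_i$, so the marginals have the same form in both cases.

**Condition 3 (fading memory).** There are kernels $h_{ij}$, an integer $d\ge0$, and constants $C$ and $\lambda\in(0,1)$, all independent of $k$, such that
$$h_{ij}(s)>0\ \text{ for } s\ge d,\qquad \sum_{s\ge t}h_{ij}(s)\le C\lambda^t,\qquad \|\hat x^i_t-x^i_t\|_1\le C\lambda^t .$$

### B. Convergence Without Weak Acyclicity

Let $\tau$ be the round in which play is absorbed at a pure NE.

**Theorem 4.** *Suppose Assumption 1 and Condition 3 hold, and fix $\eta>0$. Conditional on having a pure NE, the game $\Gamma$ has the following property w.h.p. From every initial profile, Algorithm 2 converges to a pure NE almost surely, and*
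$$\mathbb E(\tau\mid\Gamma)\le k^{n-1+\eta}.$$

We will show that after any history, some pattern of revisions lasting $O(\log k)$ rounds leads to absorption and has probability nearly $k^{-(n-1)}$. The pattern passes through a bounded number of trees of revision schedules. Lemma 8 shows that play can always be led to an equilibrium or to the root of a tree whose branches all differ. Lemma 9 shows that from such a root, the first $n-1$ players can be led to any prescribed actions. We begin with the equilibria themselves.

**Lemma 5 (equilibria).** *(a) A given action is best on a given line with probability $k^{-1+o(1)}$. The game has a pure NE with probability at least $k^{-o(1)}$.*

*(b) Fix $\gamma_1>0$ and put $\varepsilon_1=k^{-\gamma_1}$. The following hold w.h.p. All payoffs have absolute value at most $\log k$. Every $1$-best action on a line has high noise. Every profile at which all players' actions are $\varepsilon_1$-best is a pure NE with all margins greater than $\varepsilon_1$.*

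*Proof.* Outside a negligible event, the noise on every line has maximum above $z-1$. Every $1$-best action then has high noise. Conversely, an action is best if its noise exceeds $z+\xi$ and the other noise values on its line are below $z+1$. With (1), this gives the first claim of (a).

Let $S$ count the pure NE, so that $\mathbb ES=k^{o(1)}$. Profiles differing in exactly one coordinate are almost surely not both equilibria. Any other two distinct profiles share no line, so their equilibrium events are independent. Thus $\mathbb ES^2\le\mathbb ES+(\mathbb ES)^2$, and $\mathbb P(S>0)\ge \mathbb ES/(1+\mathbb ES)$.

The payoff bound in (b) is a union bound. If the last claim fails at $a$, then outside the negligible event all $n$ values $g_i(a)$ are high, and some $u_i(a)$ is within $\varepsilon_1$ of the largest other entry on its line. By the density bound, this has probability at most $\varepsilon_1k^{-n+o(1)}$. Sum over $a$. ∎

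For $\varepsilon=k^{-\gamma}$ with $\gamma>0$ fixed, an *$\varepsilon$-pause* consists of $\lceil2\log\varepsilon/\log\lambda\rceil$ rounds without revisions. Its probability is $k^{-C_1\gamma+o(1)}$, where $C_1=2n\log\rho/\log\lambda$.

After a pause at a profile $v$, define the *ideal beliefs* by (2), pretending that $v$ was played throughout the past. By Condition 3, all later estimates are within $O(\varepsilon^2)$ of the ideal beliefs in $\ell_1$. On the event of Lemma 5(b), this gives:

**(P)** After an $\varepsilon$-pause, a revising player chooses an $\varepsilon$-best response to her ideal belief. If that belief has margin greater than $\varepsilon$, she chooses its best response.

In particular, an $\varepsilon_1$-pause at a pure NE causes absorption.

### C. Revision Trees

Fix an integer $B\ge2d+2$ and a number $\beta>0$, and put $D=2d+B+1$. A *schedule* $\omega=(\omega_0,\dots,\omega_G)$ lists the set of revising players in each round. A round is *full* if everyone revises. For a player $p$, let $\mathcal S_p$ consist of the schedules of the following form.

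1. $\omega_0=\{p\}$, $\omega_{d+1}=\mathcal N\setminus\{p\}$ and $\omega_{2d+2}=\mathcal N$. The other rounds up to $2d+2$ have no revisions.
2. Next come $M$ blocks, each with $B-1$ *free* rounds followed by a full round.
3. The last $D$ rounds are full.

Here $M=\lfloor\beta\log k/(n(B-1)H(\rho))\rfloor$, where $H$ is binary entropy in nats. The free rounds contain $M'=nM(B-1)$ revision decisions. These are arbitrary, except that the total number of revisions must equal a fixed mode of $\mathrm{Bin}(M',1-\rho)$.

The mode has probability at least $1/(M'+1)$. By Stirling's formula,
$$N:=|\mathcal S_p|=k^{\beta+o(1)},\qquad \mathbb P(\omega)=k^{-\beta(1+C_2/(B-1))+o(1)}\quad(\omega\in\mathcal S_p),\tag{3}$$
where $C_2=-\log(1-\rho)/H(\rho)$. Also $G=O(\log k)$.

We now run the schedules with abstract *symbols* in place of actions. Each player has a *root* symbol, which she plays in all rounds $t<0$. If $i\in\omega_t$, then $i$ adopts the symbol $(i,t,x)$, where $x$ is the belief $x^i_{t-1}$ computed by (2) from the symbols played so far. This symbol has *owner* $i$ and is *born* in round $t$. Its belief is a distribution on *formal lines*, which are tuples containing one symbol of each other player.

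Symbols arising from different schedules are the same exactly when their triples agree. The *tree* $\mathcal T_p$ is the set of all these symbols. The symbol born in round $0$ is the *opening* symbol, and its belief is a point mass. The $n$ symbols born in round $G$ under $\omega$ form the *leaf* of $\omega$.

Every belief has Euclidean norm bounded below by a positive constant. The *correlation* of two beliefs is $\langle x,x'\rangle/(\|x\|\|x'\|)$.

**Lemma 6 (separation).** *There is $r_0\in(0,1)$, depending only on $n$, $B$ and the constants and kernels of Condition 3, such that:*

*(a) beliefs of distinct symbols with the same owner have correlation at most $r_0$;*

*(b) every belief other than the opening one has correlation at most $r_0$ with every point mass;*

*(c) leaves of different schedules are disjoint, and leaf symbols occur in no belief.*

The proof is in the appendix. Put $\kappa=(1-r_0)/(1+r_0)$, which does not depend on $\beta$. From now on we assume
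$$\beta\le\kappa/(8n),\qquad 0<\gamma\le\kappa/2,\qquad \varepsilon=k^{-\gamma}.$$

Assign a profile $v$ to the root symbols. The game then determines a *labeling* $\varphi$ of the tree: in order of birth, $(i,t,x)$ receives the best response to $\varphi(x)$. A schedule is *safe* for $(v,p)$ if all beliefs at its revisions have margin greater than $\varepsilon$. By (P), an $\varepsilon$-pause at $v$ followed by a safe schedule leads play to that schedule's labeled leaf.

The pair $(v,p)$ is *open* if the labeling is injective and at least $N/2$ schedules are safe.

We will also combine several trees. A *system* consists of root symbols, carrying prescribed distinct actions, and a sequence of *queries*. A query $q$ has a belief $x_q$, copied from a tree, and an answer symbol. Each symbol in $x_q$ must be a root or the answer to an earlier query. Labelings are computed as above. If one symbol answers two queries, we require the two best responses to agree.

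In the *formal run* of a system, each formal line $\ell$ of player $i$ carries an independent standard Gaussian vector $Z_\ell\in\mathbb R^{\mathcal A_i}$, used in place of $g_i(\cdot,\varphi(\ell))$. An injective labeling maps distinct formal lines to distinct lines. Hence **each injective labeling, with any prescribed conditions on its margins, has the same probability in the formal run as in the game.**

Put $X_q=\sum_\ell x_q(\ell)Z_\ell/\|x_q\|$. This is a standard Gaussian vector. Different rows are independent, and the correlation of $X_q(c)$ and $X_{q'}(c)$ is that of $x_q$ and $x_{q'}$. Say that $c$ is *high for $q$* if $X_q(c)>\theta$. Since $\|x_q\|$ is bounded below and $U+1=o(\xi)$,
$$\max_cX_q(c)>z-1\quad\Longrightarrow\quad\text{the best response in } q \text{ is high for } q.\tag{4}$$

**Lemma 7 (distinct answers).** *Consider the formal run of a system with at most $k^{\beta+o(1)}$ queries. Suppose the queries have distinct answer symbols, and any two with the same owner have correlation at most $r_0$. Fix a set of at most $k^{\beta+o(1)}$ "reserved" actions that includes the root actions.*

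*The row of each reserved action $c$ may be conditioned on one event $\{Y_c>y_c\}$, where $y_c\in[\theta,z+\xi]$ and $Y_c$ is a standard normal linear function of that row. We require $Y_c$ to have correlation in $[0,r_0]$ with every $X_q(c)$, except that $Y_c=X_q(c)$ is allowed for one $q$. In that case $c$ is "designated" for $q$. Each query has at most one designated action.*

*Then there is an event $\mathcal G$, of probability at least $1-k^{-\kappa/2}$, on which the labeling is injective and every answer is unreserved or designated for its query. Moreover, for each query $q$,*
$$\mathbb P(\mathcal G,\ q\text{ has margin at most }\varepsilon)\le\varepsilon k^{o(1)}.$$

This lemma is also proved in the appendix.

### D. Finding an Open Pair

A *walk* is a sequence of actions $y_1,\dots,y_m$ whose owners $p_1,\dots,p_m$ run through the players cyclically. For $s\ge n$, let $v^s$ be the profile formed by $y_{s-n+1},\dots,y_s$. The walk's *positions* are the pairs $(p_s,v^s)$ for $s\ge n$. It is *high* if all the values $g_{p_s}(v^s)$ are high. Its *steps* are the pairs $(v^{s-1},p_s)$ for $s>n$. Cyclic walks are defined in the same way, with indices taken modulo a multiple of $n$.

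**Lemma 8.** *Let $J=\lceil2n/\gamma\rceil$ and $m=n(n+1)J$. W.h.p., every high walk of length $m$ has an open step or has $n+1$ consecutive equal profiles.*

*Proof.* **Walks with distinct actions.** Fix a walk of $(n+1)J$ distinct actions, and condition on its being high. Each row and each line contains at most one conditioned entry. Divide the walk into $J$ segments of $n+1$ actions. In a segment, the first $n$ actions form a profile $v$, and the last action $y$ has an owner $p$.

Test the segments in turn. In each test, reserve all actions of the walk and all labels found in earlier tests. Compute the labeling of $\mathcal T_p$ rooted at $v$, reading lines only when needed. Abort if an answer is repeated or reserved, except that the opening answer may be $y$. The test passes if it does not abort and at least $N/2$ schedules are safe. In that case $(v,p)$ is open.

Every line read in this test consists of actions of the current segment and unreserved actions, so no earlier test has read it. Given the earlier tests, the present test is therefore a formal run with some conditioned entries, until it aborts. There are two possible placements of these entries, according to whether the opening answer is $y$. The opening answer has the same law under both placements. The failure probability is thus at most the sum of the failure probabilities of the two formal runs.

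By Lemma 6, Lemma 7 applies to both runs, with $y$ designated for the opening query. Each schedule has $O(\log k)$ queries. The expected fraction of unsafe schedules on $\mathcal G$ is therefore at most $k^{-\gamma+o(1)}$. By Markov's inequality, each test fails with conditional probability at most $k^{-\gamma/2}$.

The walk has $n-1$ fewer positions than actions. The expected number of such high walks with no open step is consequently at most
$$k^{n-1+o(1)}k^{-J\gamma/2}\le k^{-1+o(1)}.$$
Similarly, for $2n\le L\le m$, the expected number of high cyclic walks with $L$ distinct actions is $k^{o(1)}$. Testing one segment shows that the expected number with no open step is at most $k^{-\gamma/2+o(1)}$. So w.h.p. neither kind exists.

**Other walks.** A walk or cyclic walk of length at most $m$ has boundedly many possible patterns of equal actions. A pattern with $A$ distinct actions and $P$ distinct positions has at most $k^{A-P+o(1)}$ high realizations in expectation. Hence w.h.p. every such high walk has $A\ge P$.

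Now take a high walk of length $m$. If its positions are distinct, it has at least $m-n+1$ distinct actions. At most $n-1$ terms then repeat an earlier term. One of its $n$ consecutive pieces of length $(n+1)J$ therefore has distinct actions, and so has an open step.

Otherwise, choose a repeated position $(p_s,v^s)=(p_{s+L},v^{s+L})$ with $L$ minimal. Then $y_{s+1},\dots,y_{s+L}$ is a high cyclic walk with distinct positions, and hence with distinct actions. If $L\ge2n$, it has an open step. If $L=n$, then $v^s=\dots=v^{s+n}$. ∎

### E. Reaching a Target

We use Suen's inequality in the form of [13, Theorem 3]. Consider finitely many events that are the vertices of a graph, such that any two disjoint families with no edges between them are independent. Let $\mu$ be the sum of their probabilities. Let $\Delta$ be the sum, over edges, of the probability that both endpoints occur. Let $\delta$ be the maximum, over vertices, of the total probability of the neighbors. Then
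$$\mathbb P(\text{no event occurs})\le\exp\Big(-\min\Big\{\frac{\mu^2}{8\Delta},\frac{\mu}{6\delta},\frac\mu2\Big\}\Big).\tag{5}$$

**Lemma 9.** *Let $R=\lceil(n-1)/\beta\rceil$. W.h.p., for every open pair $(v,p)$ and every target $a^*_{-n}\in\mathcal A_{-n}$, there are profiles $w^0,\dots,w^R$ such that:*

- *$w^0$ is the leaf of a safe schedule for $(v,p)$;*
- *$w^s$ is the leaf of a safe schedule for $(w^{s-1},1)$, for $1\le s\le R$;*
- *$w^R_{-n}=a^*_{-n}$.*

*Proof.* Fix $(v,p)$ and the target. Condition on a labeling of $\mathcal T_p$ and a set of safe schedules that make $(v,p)$ open. Let $F$ be the set of labels. The conditioning involves only lines formed from non-leaf labels. Call a leaf of a safe schedule a *source* if it contains no target action. The sources are disjoint, and their number $V$ satisfies $N/2-n\le V\le N$.

A *route* $\pi$ consists of a source and schedules $\omega^1,\dots,\omega^R\in\mathcal S_1$. There are $K=VN^R$ routes. The system of $\pi$ consists of $R$ complete copies of $\mathcal T_1$. The first is rooted at the source, and copy $s+1$ is rooted at the leaf of $\omega^s$ in copy $s$. Queries are ordered by copy and then by round of birth. By Lemma 6(c), different copies use disjoint sets of formal lines.

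The *final* queries $q_1,\dots,q_{n-1}$ are those of players $1,\dots,n-1$ at the leaf of $\omega^R$ in the last copy. A labeling $\varphi$ is *admissible* if it is injective, answers each $q_i$ with $a_i^*$, and answers all other queries outside $F$. Let $I_{\pi,\varphi}$ be the event that the game produces $\varphi$ and that $\omega^1,\dots,\omega^R$ are safe. The route *succeeds* if $I_{\pi,\varphi}$ occurs for some admissible $\varphi$.

Each $I_{\pi,\varphi}$ depends on a fixed set of lines, none of which is involved in the conditioning. Join two events when they use a common line. We estimate the three quantities in (5).

**The mean.** By (4), success requires $a_i^*$ to be high for $q_i$ for every $i<n$, outside a negligible event. Its probability is thus at most $k^{-(n-1)+o(1)}$.

For a lower bound, condition the formal run on $X_{q_i}(a_i^*)>z+\xi$ for all $i<n$. This event has probability $k^{-(n-1)+o(1)}$. Apply Lemma 7, reserving $F$ and the target actions. With conditional probability $1-o(1)$, the event $\mathcal G$ holds, the $R$ schedules are safe, and all other coordinates of each $X_{q_i}$ are below $z+1$. The route then succeeds. Therefore
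$$\mu=Kk^{-(n-1)+o(1)}\ge k^{\beta-o(1)}.$$

**Neighborhoods.** Fix $(\pi,\varphi)$. Routes with the same source contribute at most $\mu k^{-\beta+o(1)}$ to $\delta$.

A route with another source can use a line of $(\pi,\varphi)$ only if one of its nonfinal queries is answered by a non-target label of $\varphi$. There are $k^{2\beta+o(1)}$ choices of query and label. Together with success, each choice requires $n$ specified rows to be high for specified queries. These routes contribute at most $Kk^{2\beta-n+o(1)}$. Hence
$$\delta\le\mu k^{-\beta+o(1)}.$$

**Pairs.** Different labelings of one route are incompatible, so suppose that distinct routes $\pi,\pi'$ both succeed. If their sources differ, put $s=0$. Otherwise, let $s$ be the first index at which their schedules differ. Their first $s$ copies are then common. Also $s<R$, because two leaves of an injectively labeled copy cannot both carry the target. In either case, the copies after the $s$-th begin at disjoint roots.

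Call a query in one of these later copies of $\pi'$ a *collision* if its answer is also the answer to a query in a later copy of $\pi$, which we call its *partner*. Admissibility excludes all other coincidences between labels of distinct symbols. The $n-1$ final queries of $\pi'$ are collisions.

Suppose that the first $j\le n+1$ collisions and their partners are specified. Form a system from all queries of $\pi$, followed by the remaining queries of $\pi'$ up to the $j$-th collision. Identify the answer symbols of each colliding pair. On the specified event this system has an injective labeling, so we may pass to its formal run.

By (4), outside a negligible event, each target row is high for the corresponding final query of $\pi$, and each colliding pair has a row that is high for both queries. Different pairs use different rows. A pair uses a target row exactly when it is final. Summing over the non-target rows and applying (1), we bound the probability of the specified event by
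$$k^{-(n-1)+o(1)}\prod_{l=1}^{j}k^{-(1-r_l)/(1+r_l)},\tag{6}$$
where $r_l$ is the correlation of the $l$-th pair in the identified system.

A colliding pair has positive correlation only if its two beliefs share a formal line. All $n-1$ symbols of that line must be answers to earlier collisions. Consequently $r_1=\dots=r_{n-1}=0$. There are now two cases.

*Only the final queries collide.* By (6), this has probability at most $k^{-2(n-1)+o(1)}$. Final symbols occur in no belief, so the two events are adjacent only if the routes have the same source. There are at most $K^2/V$ such pairs of routes.

*There are at least $n$ collisions.* The beliefs of the $n$-th pair share at most one formal line, since only $n-1$ symbols were identified earlier. If the $n$-th collision is not an opening query, Lemma 6(b) gives $r_n\le r_0$.

Suppose instead that $r_n>r_0$. The $n$-th collision is then an opening query, owned by player $1$. The earlier collisions must be the root symbols of players $2,\dots,n$ in its copy. The final queries are still to come, so there is an $(n+1)$-th collision. Each player owns exactly one of the first $n$ collisions, so the $(n+1)$-th pair also shares at most one formal line. If this collision is not an opening query, then $r_{n+1}\le r_0$. If it is, its belief involves only symbols created after the $n$-th collision, and $r_{n+1}=0$.

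Thus (6), with $j=n$ or $j=n+1$, is at most $k^{-2(n-1)-\kappa+o(1)}$. There are at most $k^{2(n+1)\beta+o(1)}$ ways to specify these collisions and their partners. Since $\beta\le\kappa/(8n)$, the two cases together give
$$\Delta\le K^2k^{-2(n-1)+o(1)}\big(V^{-1}+k^{2(n+1)\beta-\kappa}\big)\le\mu^2k^{-\beta+o(1)}.$$

By (5), no route succeeds with probability at most $\exp(-k^{\beta-o(1)})$. A union bound over the $nk^{2n-1}$ choices of $(v,p)$ and target completes the proof. ∎

### F. Proof of Theorem 4

Choose the constants in the following order.

1. Take $B\ge2d+2$ with $nC_2/(B-1)\le\eta/5$. This fixes $\kappa$.
2. Put $\beta=\min\{\eta/10,\kappa/(8n)\}$. This fixes $R$.
3. Take $0<\gamma\le\kappa/2$ with $C_1(R+1)\gamma\le\eta/5$. This fixes $m$.
4. Take $\gamma_1>0$ with $C_1(m+2)\gamma_1\le\eta/5$.

The conclusions of Lemmas 5(b), 8 and 9 hold w.h.p. By Lemma 5(a), they still hold w.h.p. conditional on the existence of a pure NE. Fix such a game and a pure NE $a^*$.

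After an arbitrary history, prescribe the revisions as follows. Let the players revise one at a time in cyclic order, with an $\varepsilon_1$-pause before each revision. By (P) and Lemma 5(b), their choices form a high walk. Stop when the next step is open, or when $n+1$ consecutive profiles are equal. By Lemma 8, this takes at most $m$ revisions.

If the profiles are equal, every player's current action is $\varepsilon_1$-best. The profile is then a pure NE, and one more $\varepsilon_1$-pause causes absorption.

If the next step is open, follow the $R+1$ safe schedules that Lemma 9 provides for the target $a^*_{-n}$, with an $\varepsilon$-pause before each. Then take an $\varepsilon_1$-pause and let player $n$ revise alone. She chooses $a_n^*$, and a last $\varepsilon_1$-pause causes absorption.

The prescription lasts $O(\log k)$ rounds. By (3), it is followed with probability at least $k^{-\zeta-o(1)}$, where
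$$\zeta=(R+1)\beta\Big(1+\frac{C_2}{B-1}\Big)+C_1(R+1)\gamma+C_1(m+2)\gamma_1\le n-1+\frac{4\eta}5 .$$
Here we used $(R+1)\beta\le n-1+2\beta\le n$. The bound holds after every history. Comparison with a geometric random variable gives $\mathbb E(\tau\mid\Gamma)\le k^{\zeta+o(1)}\le k^{n-1+\eta}$. ∎

## IV. Distributed Fictitious Play with Inertia

### A. Distributed FP Algorithm

For each player $j$, let $W_j=(w^i_{j,l})_{i,l}$ be a row-stochastic matrix supported on the communication graph, with $w^j_{j,j}=1$. Let $P_j$ be $W_j$ with row and column $j$ deleted. The algorithm of [1] can be written as follows.

**Algorithm 10.** Fix $\alpha\in(0,1]$. Player $j$ records her own play by
$$f_{j,1}=e(a_{j,1}),\qquad f_{j,t+1}=(1-\alpha)f_{j,t}+\alpha\,e(a_{j,t+1}).$$
Each player $i\ne j$ starts from $\hat f^i_{j,0}=0$ and updates
$$\hat f^i_{j,t+1}=w^i_{j,j}f_{j,t+1}+\sum_{l\ne j}w^i_{j,l}\hat f^l_{j,t}.$$
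Actions follow Algorithm 2 with $\hat x^i_t=\bigotimes_{j\ne i}\hat f^i_{j,t}$.

### B. Convergence Analysis

**Theorem 11.** *Suppose Assumption 1 holds, $\alpha<1$, and every $P_j$ has spectral radius less than one. Then the conclusion of Theorem 4 holds for Algorithm 10.*

The hypothesis covers the irreducible substochastic matrices used in [1]. It also covers FP with full observation, where $P_j=0$.

*Proof.* Put $\chi_{ij}(s)=\big(P_j^s(I-P_j)\mathbf 1\big)_i$. This is a probability distribution with an exponential tail. Unrolling the recursions, with $a_t=a_1$ for $t\le0$, gives
$$\hat f^i_{j,t}=\sum_{s<t}\chi_{ij}(s)f_{j,t-s},\qquad f_{j,t}=\sum_{s\ge0}\alpha(1-\alpha)^se(a_{j,t-s}).$$
Let $h_{ij}$ be the convolution of $\chi_{ij}$ with the geometric weights $\alpha(1-\alpha)^s$. It has an exponential tail and is positive from the first point in the support of $\chi_{ij}$ onward. The estimate $\hat f^i_{j,t}$ differs in $\ell_1$ from the corresponding marginal in (2) by $\sum_{s\ge t}\chi_{ij}(s)$. These errors at most add under tensor products, so Condition 3 holds. ∎

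Combining this with the many-player result of [7] covers every way in which a game of this form can be large.

**Corollary 12.** *Let $\bar u=0$ and $\alpha<1$. For each $n$, fix a network and weights satisfying the hypotheses of [1]. Conditional on the existence of a pure NE, the probability that Algorithm 10 converges almost surely to a pure NE from every start tends to one as $n+k\to\infty$.*

*Proof.* By [7, Theorem 2], the conditional probability that the game is connected tends to one as $n\to\infty$, uniformly in $k\ge2$. Connected games are weakly acyclic, and the pure NE are almost surely strict. The distributed FP theorem of [1] gives convergence in such games. For each of the finitely many smaller values of $n$, apply Theorem 11. ∎

## V. JSFP with Inertia

In JSFP with inertia and fading memory [3], each player tracks the joint play of her opponents:
$$\hat x^i_1=e(a_{-i,1}),\qquad \hat x^i_{t+1}=(1-\alpha)\hat x^i_t+\alpha\,e(a_{-i,t+1}).$$
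She needs to store only the $k$ numbers $u_i(\cdot,\hat x^i_t)$.

**Theorem 13.** *Under Assumption 1, the conclusion of Theorem 4 holds for JSFP with inertia for every $\alpha\in(0,1)$.*

*Proof.* The estimate equals the second belief in (2) with $h_i(s)=\alpha(1-\alpha)^s$, so Condition 3 holds. ∎

## VI. Lower Bounds

Dynamics are *uncoupled* if each player chooses her actions using only her own payoffs, private randomness and the history of play. She may also know the base game. The algorithms above are uncoupled when the initial profile is fixed in advance and each player breaks her own ties.

**Theorem 14.** *Suppose Assumption 1 holds, and fix $\eta>0$. Any uncoupled dynamics visits a pure NE within $k^{n-1-\eta}$ rounds with probability at most $k^{-\eta/2+o(1)}$. The same bound holds conditional on the existence of a pure NE.*

*Proof.* Let $t=\lfloor k^{n-1-\eta}\rfloor$, and let $Q$ be the law of $Y=(a_1,\dots,a_t)$. Let $E_{i,a}$ be the event that $a_i$ is the best response to $a_{-i}$. For $S\subseteq\mathcal N$, let $Q_{S,a}$ be the law of $Y$ given $E_{i,a}$ for all $i\in S$.

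Given the game, the probability of a history is a product of $n$ factors, the $i$-th depending only on $u_i$. The $u_i$ are independent. Hence $Q_{S\cup T,a}\,Q=Q_{S,a}\,Q_{T,a}$ pointwise for disjoint $S,T$.

The distance $\mathsf h(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|$ depends only on the pointwise product $QQ'$. Thus $\mathsf h(Q_{S\cup T,a},Q)=\mathsf h(Q_{S,a},Q_{T,a})$. The triangle inequality and induction give
$$\mathsf h(Q_{\mathcal N,a},Q)\le\sum_i\mathsf h(Q_{\{i\},a},Q).$$

The best responses on different lines are independent, so their mutual informations with $Y$ sum to at most the entropy of $Y$. For each $i$, this says
$$\sum_a\mathbb P(E_{i,a})\,\mathrm{KL}(Q_{\{i\},a}\,\|\,Q)\le nt\log k .$$
Now use $\mathsf h^2\le\mathrm{KL}$, Lemma 5(a) and the Cauchy–Schwarz inequality. The average of $\mathsf h(Q_{\mathcal N,a},Q)$ over $a$ is at most $k^{o(1)}\sqrt{tk^{1-n}}$.

Total variation distance is at most $\mathsf h$. The probability that $Y$ contains a pure NE is therefore at most
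$$\sum_ak^{-n+o(1)}\Big(Q(a\text{ occurs in }Y)+\mathsf h(Q_{\mathcal N,a},Q)\Big)\le k^{o(1)}\Big(tk^{-n}+\sqrt{tk^{1-n}}\Big).$$
This proves the first claim. The second follows from Lemma 5(a). ∎

**Remark 15 (memory is needed).** Let $n=2$, $\bar u=0$ and $\alpha=1$, with full observation. Every action played lies on the best-response orbit of one of the two initial actions. Such an orbit has expected length $O(\sqrt k)$ before its first repetition. At each new step it closes into an equilibrium with probability at most $1/k$. So a pure NE is reachable from a given start with probability $O(k^{-1/2})$. This is the obstruction found in [4], [5], and Theorem 11 shows that every $\alpha\in(0,1)$ removes it.

**Remark 16 (the noise level).** Assumption 1 cannot be weakened to $\nu_k\sqrt{\log k}=1/(8\sqrt n)$. Number each player's actions $1,\dots,k$. On $\{1,2\}^n$, let players $1$ and $2$ play matching pennies with payoffs $0$ and $1$, and let the others receive $0$. Give everyone $1$ at $(3,\dots,3)$, and $-1$ at all remaining profiles. W.h.p. every perturbation has absolute value at most $1/4$. Then $(3,\dots,3)$ is a pure NE, while $\{1,2\}^n$ contains none. JSFP and fully observed FP never leave $\{1,2\}^n$ if they start there.

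## VII. Conclusion

Inertial best-response dynamics with fading memory find a pure NE in almost every large Gaussian-perturbed game that has one. The convergence time has exponent $n-1$ for every fixed admissible network and all fixed inertia and fading parameters in $(0,1)$. This exponent is optimal among uncoupled dynamics. The proof uses Gaussian tails and a fixed number of players, and it does not identify the $k^{o(1)}$ factor, which contains the effect of the network. Determining that factor, and treating other noise distributions and time-varying networks, remain open.

## Appendix

*Proof of Lemma 6.* Put $h_*=\min\{h_{ij}(s):i\ne j,\ d\le s\le d+B\}>0$. Write $x_j$ for the $j$-th marginal of a belief $x$.

Every symbol $(i,t,x)$ with $t\ge1$ has an *anchor*: a player $j\ne i$ and a round $r\in[t-d-B,\,t-d-1]$ in which $j$ revises under every schedule. If $t=d+1$, take $(p,0)$. Otherwise $t\ge2d+2$, and any $j\ne i$ will do, because her compulsory revisions begin by round $d+1$ and are at most $B$ rounds apart.

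**Recovering the schedule.** For each $j\ne i$, the support of $x_j$ consists of symbols that $j$ has played, and includes all those played up to round $t-d-1$. Symbols record their birth rounds. Hence $x$ determines the revisions of all players other than $i$ up to that round.

The symbol born at the anchor is in the support of the corresponding marginal. Its own belief determines the revisions of $i$ up to round $r-d-1\ge t-D$. Therefore a symbol born in round $t$ determines the schedule up to round $t-D$.

The last $D$ rounds are the same in all schedules, so different schedules have disjoint leaves. No belief is formed after round $G$. This proves (c).

**Separation in $\ell_1$.** We show that the pairs in (a) and (b) are at $\ell_1$ distance at least a constant $\delta_0>0$.

For (b), let $(j,r)$ be an anchor. The mass that $x_j$ gives to symbols born in round $r$ or later is $\sum_{s\le t-1-r}h_{ij}(s)$. This lies in $[h_*,1-h_*]$, so $x$ is at distance at least $h_*$ from every point mass.

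For (a), consider distinct symbols $(i,t,x)$ and $(i,t',x')$. If $t<t'$, take an anchor $(j,r)$ of the second. The masses that $x'_j$ and $x_j$ give to symbols born in round $r$ or later differ by at least $h_{ij}(t'-1-r)\ge h_*$.

If $t=t'$, take schedules producing the two symbols, and let $t_0$ be the first round in which they differ. Suppose first that $t-t_0\ge D+d+B$. The anchor symbol under the first schedule is then born in round $t_0+D$ or later, so it does not occur under the second. It has mass at least $h_*$ in $x_j$ and mass zero in $x'_j$.

Suppose instead that $t-t_0<D+d+B$. In the product case of (2), every entry of every $x_j-x'_j$ is a combination of the numbers $h_{ij}(s)$, $s<D+d+B$, with coefficients in $\{-1,0,1\}$. In the joint case, the same holds for the entries of $x-x'$. Some entry is nonzero, and there are only finitely many such combinations. This gives $\delta_0$.

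**Correlations.** Let $x,x'$ be one of these pairs, with correlation $\varrho$. By the exponential tails, there is a set of at most $M_0$ formal lines outside which each has mass at most $\delta_0/8$. The constant $M_0$ does not depend on $k$ or $\beta$.

We may assume that $\vartheta=\|x\|/\|x'\|\le1$. Then $\|x-\vartheta x'\|\le\sqrt{2-2\varrho}$. Comparing total masses gives $1-\vartheta\le\|x-\vartheta x'\|_1$. Hence
$$\delta_0\le\|x-x'\|_1\le2\|x-\vartheta x'\|_1\le\frac{\delta_0}2+2\sqrt{M_0(2-2\varrho)}.$$
Thus $\varrho\le1-\delta_0^2/(32M_0)$, which proves (a) and (b). ∎

*Proof of Lemma 7.* Let $\mathcal G$ be the event that:

1. in every query, some unreserved action $c$ has $X_q(c)>z-1$;
2. no unreserved action is high for two queries;
3. no reserved action is high for a query for which it is not designated.

The first requirement fails with negligible probability. By (1), a given unreserved action is high for two given queries with probability at most $k^{-1-\kappa+o(1)}$. For a reserved action, dividing this bound by the probability of its conditioning event shows that it violates the third requirement in a given query with probability at most $k^{-\kappa+o(1)}$. The same bound holds if its row is not conditioned. Therefore
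$$\mathbb P(\mathcal G^c)\le k^{2\beta-\kappa+o(1)}\le k^{-\kappa/2}.$$

On $\mathcal G$, every answer is high for its query by (4), and is high for no other query. The labeling is thus injective, and every answer is unreserved or designated.

Finally, suppose that $\mathcal G$ holds and that query $q$ has answer $c$ and margin at most $\varepsilon$. The action $c$ answers no earlier query. The earlier labels therefore agree with those of the run in which $c$ is forbidden, and that run is independent of row $c$. It follows that $X_q(c)$ lies above $\theta$ and in an interval of length $O(\varepsilon)$ determined by the other rows.

Above $\theta$, the density of $X_q(c)$ is at most $k^{-1+o(1)}$ if $c$ is unreserved, and at most $k^{o(1)}$ if $c$ is designated. Summing over the unreserved actions and the at most one designated action gives $\varepsilon k^{o(1)}$. ∎

## References

[1] B. Swenson, C. Eksin, S. Kar, and A. Ribeiro, "Distributed inertial best-response dynamics," arXiv:1605.00601.

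[2] H. P. Young, *Strategic Learning and Its Limits*. Oxford University Press, 2004.

[3] J. R. Marden, G. Arslan, and J. S. Shamma, "Joint strategy fictitious play with inertia for potential games," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[4] B. Amiet, A. Collevecchio, and K. Hamza, "When 'better' is better than 'best'," arXiv:2011.00239.

[5] T. Heinrich, Y. Jang, L. Mungo, M. Pangallo, A. Scott, B. Tarbush, and S. Wiese, "Best-response dynamics, playing sequences, and convergence to equilibrium in random games," arXiv:2101.04222.

[6] T. Johnston, M. Savery, A. Scott, and B. Tarbush, "Game connectivity and adaptive dynamics," arXiv:2309.10609.

[7] T. Johnston, M. Savery, A. Scott, and B. Tarbush, "Game connectivity and adaptive dynamics in many-action games," arXiv:2601.05965.

[8] M. Pangallo, T. Heinrich, and J. D. Farmer, "Best reply structure and equilibrium convergence in generic games," *Science Advances*, vol. 5, 2019.

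[9] T. Pei and S. Takahashi, "Rationalizable strategies in random games," *Games Econ. Behav.*, vol. 118, 2019.

[10] S. Hart and A. Mas-Colell, "Stochastic uncoupled dynamics and Nash equilibrium," *Games Econ. Behav.*, vol. 57, 2006.

[11] S. Aydın and C. Eksin, "Decentralized inertial best-response with voluntary and limited communication in random communication networks," arXiv:2106.07079.

[12] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[13] S. Janson, "New versions of Suen's correlation inequality," *Random Structures & Algorithms*, vol. 13, 1998.

[14] S. Hart and Y. Mansour, "How long to equilibrium? The communication complexity of uncoupled equilibrium procedures," *Games Econ. Behav.*, vol. 69, 2010.

[15] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.

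[16] N. Dershowitz, R. Oshman, and T. Roth, "The communication complexity of multiparty set disjointness under product distributions," in *Proc. STOC*, 2021.
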